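\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\G}{\mathcal{G}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}
\title{The High-frequency Limit of Competitive Market Making\\ with Private Inventories}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how the sampling frequency affects all the equilibria of a general-sum market making game. There are $N\ge2$ market makers and finitely many prices, quotes and inventory levels. Prices and quotes are public. Each inventory is private, evolves independently given the public variables, and enters only its owner's reward. For any two time increments $\Delta,\Delta'\le\delta$, we prove that every $\varepsilon$-Nash equilibrium at $\Delta'$ is matched by an $(\varepsilon+C\delta^{1/30})$-Nash equilibrium at $\Delta$ whose payoffs differ by at most $C\delta^{1/30}$. Strategies may depend on the whole history, and no uniqueness is assumed. The approximate equilibrium payoffs therefore have a high-frequency limit, which is a compact convex set. We characterize it by a system of linear inequalities on test functions. For a fixed game, the amount by which a payoff fails to be a limit equilibrium payoff can be computed to accuracy $\varepsilon$ in time polynomial in $1/\varepsilon$. Over this class of games the exponent $1/30$ cannot be raised above $1/2$.
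\end{abstract}

\tableofcontents

\section{Introduction}

A market maker earns the bid-ask spread and bears the risk of the inventory that her trades leave behind. In the models of \citet{HS}, \citet{AS} and \citet{GLF}, this inventory is the variable that drives her quotes. When several market makers compete, each knows her own inventory but not those of her rivals \citep{LZ,CX}. If the quotes are visible, they serve both to attract orders and to convey information.

Reinforcement learning (RL) and most other numerical methods solve such a model on a time grid with increment $\Delta$. \citet{ZD} asked what is lost by doing so. For a single market maker they bound the error by $O(\Delta)$. For two market makers they remove the inventories, assume that the continuous-time game has a unique equilibrium, and prove convergence without a rate. For the competitive model with inventories, the question stays open. Does a game solved at one frequency describe the market that runs at a much higher one?

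There is a reason to doubt it. A faster market carries more messages per unit of time, and longer conversations can support equilibria that shorter ones cannot \citep{Forges,AH03}. To bound the discretization error, one has to shorten an arbitrarily long exchange among privately informed players without giving any of them a reason to misuse it.

We prove that this can be done at a polynomial cost. Up to an error $O(\varepsilon)$ in payoffs and in incentives, all frequencies above $\varepsilon^{-30}$ have the same Nash equilibrium payoffs (Theorem \ref{thm:main}). The model is finite, with public quotes, conditionally independent inventories and private values (Assumption \ref{ass}). The exponent does not depend on the number of players or on the size of the model. We then identify the limit set (Theorem \ref{thm:limit}) and give a polynomial-time approximation for each fixed game (Theorem \ref{thm:alg}). We also show that the single-player rate $O(\Delta)$ fails in this class (Theorem \ref{thm:lower}).

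The closest earlier results treat private information and non-zero-sum payoffs separately. With a public state, frequent-action limits were obtained by \citet{Neyman} and \citet{PW}. With private Markov chains, \citet{CRRV} proved the existence of a limit value for two-player zero-sum games; see also \citet{Sorin} for an unobserved state. Non-zero-sum games whose private types never change were studied by \citet{Hart} without discounting, and by \citet{Peski} with discounting under a nondegeneracy condition. \citet{ET} and \citet{HTV} allow Markov types but keep the transition matrix fixed as the players become patient, so that private information is short-lived. In that regime, \citet{RZ} showed that games with a hidden state may have no limit equilibrium payoff. We know of no earlier convergence theorem, with or without a rate, for the approximate equilibrium payoffs of general-sum games with frequent actions and controlled private Markov states.

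The proof draws on several known ideas. We describe play by beliefs and promised values \citep{APS,FP}, and our test functions extend the bi-convex functions of \citet{AH86}. We smooth a value function as in \citet{Krylov}, and we identify a deviator by the argument of \citet{Alon}. The main new step concerns a round of simultaneous signaling with very small variance. We show that, to leading order, it is a combination of one-player signals and public lotteries. These can be carried out in large steps, which is what shortens the conversation.

Section \ref{sec:model} sets up the game. Section \ref{sec:conv} compares frequencies and describes the limit. Section \ref{sec:cplx} treats computation and the lower bound, and Section \ref{sec:concl} concludes. The proofs are collected in the Appendix.

\section{Competitive Market Making}\label{sec:model}

We define a game $\G_\Delta$ in which market makers $\mathrm{MM}_1,\dots,\mathrm{MM}_N$ act at the times $i\Delta$, $i=0,1,\dots$

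\paragraph{The state variable $(X_i,Y_i^1,\dots,Y_i^N)$.}
The mid-price $X_i$ lies in $\mathcal S_X$ and starts at $x_0$. The inventory $Y_i^k$ of $\mathrm{MM}_k$ lies in $\mathcal S_Y^k$ and has initial law $p_0^k$. Other public or private variables may be included in $X$ and $Y^k$.

\paragraph{The action variable $a_i=(a_i^1,\dots,a_i^N)$ and the information.}
The players choose their quotes $a_i^k\in\mathcal A^k$ simultaneously. All of them observe the \emph{public history} $(X_0,a_0,\dots,a_{i-1},X_i)$, and $\mathrm{MM}_k$ also observes $Y_0^k,\dots,Y_i^k$. A strategy $\pi^k$ is any randomized rule based on these observations. It is \emph{public} if it uses only the public history.

\paragraph{The transitions, the rewards and the value function.}
At price $x$ and quotes $a$, the price moves to $x'\ne x$ with probability $\Delta q(x'|x,a)$. The inventory $Y^k$ moves according to the matrix $P^k_\Delta=I+\Delta Q^k(x,a)$, where $Q^k(x,a)$ is a rate matrix. With $\gamma>0$ and $\beta_\Delta=\exp(-\gamma\Delta)$, the normalized payoff and the best-response payoff under a profile $\pi$ are
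\[
V_\Delta^k(\pi):=E\sum_{i\ge0}(1-\beta_\Delta)\beta_\Delta^i\,r^k(X_i,Y_i^k,a_i),
\qquad
B_\Delta^k(\pi):=\sup_{\sigma}V_\Delta^k(\sigma,\pi^{-k}).
\]

\begin{assumption}\label{ass}
(i) $N\ge2$, all state and action sets are finite, and $|\mathcal A^k|\ge2$. (ii) The initial inventories are independent, and in each period the $N+1$ components of the state move independently given the current state and quotes. (iii) As the notation indicates, $q$ depends on no inventory, and $Q^k$ and $r^k$ depend on no inventory other than $Y^k$.
\end{assumption}

We scale the rewards so that $|r^k|\le1$. We let $\Lambda\ge1$ bound the total jump rate of each component, and consider only increments in $(0,1/(2\Lambda)]$. Rates may vanish. Throughout, $C$ denotes a constant that depends only on $N$, $\max_k|\mathcal S_Y^k|$, $\Lambda$ and $\gamma$, and may change from line to line. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm.

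In the leading example, $\mathcal S_Y^k=\{-N_Y,\dots,N_Y\}$, and $a^k=(a^{k,+},a^{k,-})$ gives the distances of the bid and the ask from the mid-price. The inventory moves by $\pm1$ at a rate $\Gamma^{k,\pm}(x,y,a)$, which depends on all the quotes and is zero if the move would violate the inventory bound. Before scaling,
\[
r^k(x,y,a)=\underbrace{\sum_{\pm}(a^{k,\pm}-c_0)\Gamma^{k,\pm}(x,y,a)}_{\text{spread net of fees}}
+\underbrace{y\sum_{x'\ne x}q(x'|x,a)(x'-x)}_{\text{revaluation}}
-\underbrace{\phi y^2}_{\text{risk penalty}}.
\]
This is the game of \citet{ZD}, with any number of players and with the inventory terms of their single-player model restored.

\begin{defn}
A profile $\pi$ is an \emph{$\varepsilon$-Nash equilibrium} of $\G_\Delta$ if $\|B_\Delta(\pi)-V_\Delta(\pi)\|\le\varepsilon$. The set of payoffs of such profiles is $\mathcal E_\Delta^\varepsilon$. The \emph{equilibrium gap} of $w\in\mathbb R^N$ is
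\[
\gap_\Delta(w):=\inf_\pi\max\big\{\|V_\Delta(\pi)-w\|,\ \|B_\Delta(\pi)-V_\Delta(\pi)\|\big\}.
\]
\end{defn}

\section{Time-discretization and Convergence}\label{sec:conv}

\subsection{Comparison of two frequencies}

\begin{thm}\label{thm:main}
Under Assumption \ref{ass}, let $\delta=\max(\Delta,\Delta')$. For every profile $\pi'$ of $\G_{\Delta'}$ there is a profile $\pi$ of $\G_\Delta$ such that, for all $k$,
\[
|V_\Delta^k(\pi)-V_{\Delta'}^k(\pi')|\le C\delta^{1/30}
\qquad\text{and}\qquad
B_\Delta^k(\pi)\le B_{\Delta'}^k(\pi')+C\delta^{1/30}.
\]
In particular, if $\pi'$ is an $\varepsilon$-Nash equilibrium, then $\pi$ is an $(\varepsilon+2C\delta^{1/30})$-Nash equilibrium.
\end{thm}

The two increments may be in either order, and their ratio is unrestricted. When $\Delta$ is the smaller one, an equilibrium payoff found on a coarse grid survives in a faster market. When $\Delta'$ is the smaller one, the coarse grid misses no equilibrium payoff of the faster market. Both statements hold up to the stated error. The constant does not depend on the numbers of price levels and quotes.

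\subsection{The limit of $\G_\Delta$ as $\Delta\to0$}

We need three notions to describe the limit. The first is punishment. Against public strategies of her rivals, and starting from price $x$, $\mathrm{MM}_k$ has one best-response value for each initial inventory. Let $\J_\Delta^k(x)\subset[-1,1]^{\mathcal S_Y^k}$ be the set of vectors that arise in this way, and put
\[
U_\Delta^k(x):=\big\{u\in[-1,3]^{\mathcal S_Y^k}:\ u\ge w\text{ for some }w\in\operatorname{conv}\J_\Delta^k(x)\big\}.
\]
By Lemma \ref{lem:punish}, these sets converge to a compact convex set $U_0^k(x)$.

The second is the \emph{position} $z=(p,u,v)$. Here $p^k$ is the public belief about $Y^k$, the vector $u^k$ bounds what $\mathrm{MM}_k$ can obtain at each inventory, and $v^k$ is her expected continuation payoff. Writing $\mathcal P$ for the probability simplex, let
\[
Z(x):=\prod_k\mathcal P(\mathcal S_Y^k)\times\prod_kU_0^k(x)\times[-1,1]^N .
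\]
We work in the affine space in which each $p^k$ sums to one. The set $Z_\rho(x)$ is obtained by replacing each factor of $Z(x)$ with its closed $\rho$-neighborhood, so it is again a convex product set.

The third is the way positions move. A \emph{round} consists of independent random actions $a^k\in\mathcal A^k$ and an increment $\xi(a)=(\xi_p,\xi_u,\xi_v)$ of the position such that
\begin{equation}\label{eq:round}
E\xi=0,\qquad \xi_p^k\text{ depends only on }a^k,\qquad E[\xi_u^k\,|\,a^k]=0\quad\text{for all }k.
\end{equation}
In a round each player may reveal information, but her own signal does not change her expected promise. Positions also move with time. Given quotes $a$ and targets $z_{x'}=(p,u_{x'},v_{x'})$ for the price jumps to $x'\ne x$, the \emph{drift} $b=(b_p,b_u,b_v)$ at $(x,z)$ is
\begin{equation}\label{eq:drift}
\begin{aligned}
b_p^k&=p^kQ^k(x,a),\\
b_u^k&=\gamma\big(u^k-r^k(x,\cdot,a)\big)-Q^k(x,a)u^k-\sum_{x'\ne x}q(x'|x,a)(u_{x'}^k-u^k),\\
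b_v^k&=\gamma\big(v^k-\langle p^k,r^k(x,\cdot,a)\rangle\big)-\sum_{x'\ne x}q(x'|x,a)(v_{x'}^k-v^k).
\end{aligned}
\end{equation}

\begin{defn}
A \emph{certificate} of width $\rho\in(0,1]$ is a family of twice continuously differentiable functions $\Phi(x,\cdot)$ with the following properties, for all $x$ and $z\in Z_\rho(x)$.

(C1) $\Phi(x,z)\le E\Phi(x,z+\xi)$ for every round with $z+\xi\in Z_\rho(x)$.

(C2) $\Phi(x,\cdot)$ is nonincreasing in $u$ on $Z_\rho(x)$.

(C3) For all quotes $a$ and all targets $z_{x'}\in Z_\rho(x')$ with the same beliefs as $z$,
\[
\gamma\Phi(x,z)\le\langle\nabla\Phi(x,z),b\rangle+\sum_{x'\ne x}q(x'|x,a)\big(\Phi(x',z_{x'})-\Phi(x,z)\big).
\]
\end{defn}

These inequalities are linear in $\Phi$ and do not involve $\Delta$. They make the discounted value of $\Phi$ a submartingale along any motion of the position within $Z_\rho$. A position at which $\Phi>0$ therefore cannot be sustained. The next theorem shows that this is the only obstruction.

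\begin{thm}\label{thm:limit}
Under Assumption \ref{ass}, the following hold.

(i) There is a function $\gap_0$ such that $\sup_w|\gap_\Delta(w)-\gap_0(w)|\le C\Delta^{1/30}$.

(ii) The set $\mathcal E_0:=\{w:\gap_0(w)=0\}$ is nonempty, compact and convex. If $\varepsilon_\Delta\to0$ and $\varepsilon_\Delta\Delta^{-1/30}\to\infty$, then $\mathcal E_\Delta^{\varepsilon_\Delta}\to\mathcal E_0$ in the Hausdorff distance.

(iii) A vector $w$ belongs to $\mathcal E_0$ if and only if there is $u$ such that $z=(p_0,u,w)\in Z(x_0)$, $\langle p_0^k,u^k\rangle\le w^k$ for all $k$, and $\Phi(x_0,z)\le0$ for every certificate $\Phi$ of any width.
\end{thm}

When all rates vanish, $\G_\Delta$ is a discounted repeated game with independent private types in which each player knows her own payoffs. Theorem \ref{thm:limit} then describes the approximate equilibrium payoffs as the discount factor tends to one, for any number of players and with no nondegeneracy condition.

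\section{Complexity}\label{sec:cplx}

\subsection{Computing the limit}

\begin{thm}\label{thm:alg}
Under Assumption \ref{ass}, the following hold.

(i) For a fixed game with rational data, $\gap_0(w)$ can be computed to accuracy $\varepsilon$, for any $w\in[-1,1]^N$, in time polynomial in $1/\varepsilon$. The degree of the polynomial depends on the game.

(ii) Suppose that each reward changes by at most $\varepsilon$ and each row of rates changes by at most $\varepsilon$ in $\ell^1$, with the bounds of Section \ref{sec:model} preserved. Then $\gap_\Delta$ changes by at most $C\varepsilon$, uniformly in $\Delta$, and so does $\gap_0$.
\end{thm}

\subsection{Tradeoff between error and frequency}

By Theorem \ref{thm:alg}, a learner can estimate the rates and rewards to accuracy $\varepsilon$ and solve one game with $\Delta=\varepsilon^{30}$. This gives the equilibrium gap within $O(\varepsilon)$ at all higher frequencies together. The cost of solving the model is thus set by the required accuracy and does not grow with the speed of the market. With private information, however, the grid must in general be finer than in the single-player problem.

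\begin{thm}\label{thm:lower}
There is a two-player game satisfying Assumption \ref{ass}, with two actions per player and two private states, such that $\gap_0(0)=0$ and $\gap_\Delta(0)\ge\frac18\sqrt{1-\beta_\Delta}$ for all small $\Delta$. Hence the exponent in Theorems \ref{thm:main} and \ref{thm:limit}(i) cannot exceed $1/2$.
\end{thm}

The example adapts the square-root error term found by \citet{Zamir} in zero-sum repeated games.

\section{Conclusion and Discussion}\label{sec:concl}

Under Assumption \ref{ass}, competitive market making with private inventories has a high-frequency limit, and the equilibrium gap converges at a polynomial rate. Multiplicity of equilibria is no obstacle once one compares sets of approximate equilibrium payoffs.

Our results concern payoffs of approximate ex ante Nash equilibria. They do not assert that policies, or the sets of exact equilibrium payoffs, converge. The punishments we use need not be sequentially rational. We have not determined the best exponent, which lies between $1/30$ and $1/2$. Private information about the value of the asset, which enters every player's reward, also remains to be treated.

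\appendix

\section{Proof of Theorems \ref{thm:main} and \ref{thm:limit}}

Constants implicit in $O(\cdot)$ have the same dependence as $C$. Inequalities between vectors are componentwise, and a scalar added to a vector is added to each component.

\subsection{General results for private controlled chains}\label{app:general}

Fix a profile and a public history $H$. By Assumption \ref{ass}, the joint probability of $H$ and the inventory paths is a product of $N+1$ factors. One factor comes from the price moves. The $k$th of the others depends only on $H$, $\pi^k$ and the path of $Y^k$. Hence the inventory paths are independent given $H$, and so are the next actions. Moreover, the conditional law $\mu^k(\cdot|H)$ of the next action of $\mathrm{MM}_k$ does not depend on her rivals' strategies. We define it arbitrarily when her factor vanishes. Replacing $\pi^k$ with the public strategy $\mu^k$ leaves her rivals' payoffs unchanged, whatever they play.

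We say that the rivals \emph{hold} $\mathrm{MM}_k$ to a vector $u$ if they use public strategies against which her best-response vector is at most $u$. The set $\J_\Delta^k(x)$ is compact, since by discounting the best-response vector is continuous on the compact space of public strategies.

\begin{lem}\label{lem:punish}
(i) In $\G_\Delta$ started from $x$, the rivals can hold $\mathrm{MM}_k$ to $w+C\Delta$ for any $w\in\operatorname{conv}\J_\Delta^k(x)$.

(ii) The Hausdorff distance between $U_h^k(x)$ and $U_\Delta^k(x)$ is at most $C\max(h,\Delta)^{1/4}$. Thus $U_\Delta^k(x)$ is within $C\Delta^{1/4}$ of a compact convex limit $U_0^k(x)$.
\end{lem}

\begin{proof}
For (i), write $w$ as a convex combination of $|\mathcal S_Y^k|+1$ points of $\J_\Delta^k(x)$. One rival draws a point and announces it with her first $|\mathcal S_Y^k|$ actions. All rivals then play the corresponding strategies. The rewards, the discounting and the probability of a jump during the announcement are $O(\Delta)$.

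For (ii), we combine approachability \citep{Blackwell} with a strictly convex perturbation, in the spirit of \citet{CLS}. Drop the index $k$ from $\J$, $r$ and $Q$, and let $\theta=\max(h,\Delta)^{1/4}$, which we may take to be small. The function
\[
\ell(x,u):=\min_{w\in\operatorname{conv}\J_\Delta(x)}\max_y\big(w(y)-u(y)\big)
\]
is convex, nonincreasing and $1$-Lipschitz in $u$. Put $f(u)=|u-\one|^2$ and
\begin{equation}\label{eq:M}
M:=\max\big\{\ell(x,u+e)-|e|^2/\theta+\theta f(u):\ x\in\mathcal S_X,\ u\in\J_h(x),\ e\in\mathbb R^{\mathcal S_Y^k}\big\}.
\end{equation}
It suffices to prove $M\le C\theta$. Indeed, this gives $\ell(x,\cdot)\le C\theta$ on $U_h^k(x)$. For $u\in U_h^k(x)$ and the minimizer $w$ in $\ell(x,u)$, the point $\max(u,w)\in U_\Delta^k(x)$ is then within $C\theta$ of $u$. The roles of $h$ and $\Delta$ can be exchanged.

Let $(x,u,e)$ attain the maximum, and put $L=\ell(x,u+e)$. Comparison with $e=0$ gives $|e|\le\theta$. Hence $|L-M|\le C\theta$.

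\medskip\noindent Step 1 --- An inequality from $\G_h$.

Take public strategies that generate $u$. Let $\mu$ be their first mixed action and $u(a,x')\in\J_h(x')$ the continuation vectors. Define
\[
b(a,w)=\gamma\big(w-r(x,\cdot,a)\big)-Q(x,a)w-\sum_{x'\ne x}q(x'|x,a)\big(u(a,x')-w\big).
\]
Fix $a^k$, let $a^{-k}\sim\mu$, and write $w=u(a,x)$ and $\bar b=Eb(a,w)$. The Bellman equation gives $u\ge Ew-h\bar b-Ch^2$. By the properties of $\ell$ and by \eqref{eq:M},
\[
L\le E\ell(x,w+e-h\bar b)+Ch^2\le M+|e-h\bar b|^2/\theta-\theta Ef(w)+Ch^2 .
\]
Since $u\le\one$ and $Ew-u\le Ch$, we have $Ef(w)-f(u)\ge E|w-u|^2-Ch$. Substituting $L=M+|e|^2/\theta-\theta f(u)$ and using $h\le\theta^4$, we obtain
\[
2h\langle e,\bar b\rangle/\theta+\theta E|w-u|^2\le Ch\theta .
\]
It follows that $\langle e,\bar b\rangle\le C\theta^2$ and $E|w-u|^2\le Ch/\theta\le C\theta^3$. As $b(a,\cdot)$ is Lipschitz,
\begin{equation}\label{eq:bw}
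E\langle e,b(a,u)\rangle\le C\theta^2\qquad\text{for every }a^k.
\end{equation}

\medskip\noindent Step 2 --- A punishment in $\G_\Delta$.

Let $m=\lceil\theta^2/\Delta\rceil$ and $\eta=m\Delta\in[\theta^2,2\theta^2]$. The rivals play $\mu$ independently in each of the first $m$ periods. Put $e'=e+\Delta\sum_{i<m}b(a_i,u)$. If the price has not moved, they then hold $\mathrm{MM}_k$ to
\[
u+e'+L+(|e'|^2-|e|^2)/\theta+C\Delta .
\]
If it has moved exactly once, in period $i$ and to $x'$, they hold her to $u(a_i,x')+L+C\theta$. Both are possible by (i) and \eqref{eq:M}. Otherwise they play arbitrarily.

Consider any strategy of $\mathrm{MM}_k$ with initial inventory $y$. The quantity $(|e'|^2-|e|^2)/\theta$ is $O(\eta)$, and by \eqref{eq:bw} its mean is at most $C\eta\theta$. Two or more jumps of $X$ and $Y^k$ occur with probability $O(\eta^2)$. Her expected continuation payoff after the $m$ periods is therefore at most
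\[
(u+e)(y)+L+C\eta\theta+\Delta\sum_{i<m}E\Big[b(a_i,u)+Q(x,a_i)u+\sum_{x'\ne x}q(x'|x,a_i)\big(u(a_i,x')-u\big)\Big](y).
\]
The bracket equals $\gamma(u-r(x,\cdot,a_i))$. We discount this bound by $1-\gamma\eta+O(\eta^2)$ and add the rewards $\gamma\Delta\sum_{i<m}Er(x,y,a_i)+O(\eta^2)$. Her total payoff is at most $(u+e)(y)+(1-\gamma\eta)L+C\eta\theta$. By the definition of $\ell$, this gives $L\le(1-\gamma\eta)L+C\eta\theta$. Hence $L\le C\theta$ and $M\le C\theta$.
\end{proof}

\subsection{From strategies to certificates}

For a certificate of width $\rho$, let $[\Phi]$ be the supremum over the sets $Z_\rho(x)$ of the norms of $\Phi$ and of its first two derivatives.

\begin{lem}\label{lem:nec}
For every profile $\pi$ of $\G_h$ there is $z_0=(p_0,u,V_h(\pi))\in Z_{Ch^{1/4}}(x_0)$ with $\langle p_0^k,u^k\rangle=B_h^k(\pi)$ for all $k$, such that $\Phi(x_0,z_0)\le Ch[\Phi]$ for every certificate of width $\rho\ge Ch^{1/4}$.
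\end{lem}

\begin{proof}
Let $H$ be a public history of positive probability that ends at the price $x$. Let $p^k$ be the law of $Y^k$ given $H$, and $v^k$ the expected continuation payoff. Let $u^k\in\J_h^k(x)$ be the best-response vector against the continuation of $\mu^{-k}$. By Lemma \ref{lem:punish}, $z(H)=(p,u,v)$ lies in $Z_{Ch^{1/4}}(x)$. We take $z_0$ to be its initial value.

Given $H$, the actions $a^k$ are independent. Let $\tilde p^k$ be the posterior of the current inventory after $a^k$. Writing $E'$ for expectation over the next price $x'$, put
\[
\tilde u^k=(1-\beta_h)r^k(x,\cdot,a)+\beta_hP_h^kE'u^k(H,a,x'),\qquad
\tilde v^k=(1-\beta_h)\langle\tilde p^k,r^k(x,\cdot,a)\rangle+\beta_hE'v^k(H,a,x'),
\]
and $\tilde z=(\tilde p,\tilde u,\tilde v)$. Then
\[
\xi_p=\tilde p-p,\qquad\xi_u^k=\tilde u^k-E[\tilde u^k|a^k],\qquad\xi_v=\tilde v-v
\]
defines a round. The points $z(H)+\xi$ and $\tilde z$ differ only in $u^k$, by $u^k-E[\tilde u^k|a^k]$. By the Bellman equation, this difference has entries in $[0,2]$. Also $\tilde z=z(H,a,x)+O(h)$. By the definition of $U_h^k$, both points lie in $Z_\rho(x)$. Properties (C1) and (C2) give
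\[
\Phi(x,z(H))\le E\Phi(x,z(H)+\xi)\le E\Phi(x,\tilde z).
\]

Let $b$ be the drift at $\tilde z$ with quotes $a$ and targets $z_{x'}=(\tilde p,u(H,a,x'),v(H,a,x'))$. Targets for jumps of rate zero are irrelevant. The next belief is $\tilde p^kP_h^k$. Expanding the definitions of $\tilde u$ and $\tilde v$, we find
\[
z(H,a,x)=\tilde z+hb+O(h^2),\qquad z(H,a,x')=z_{x'}+O(h)\quad(x'\ne x).
\]
By (C3) and Taylor's formula, $\Phi(x,\tilde z)\le\beta_hE'\Phi(x',z(H,a,x'))+Ch^2[\Phi]$. We combine the two inequalities and iterate. Since $\Phi$ is bounded, $\Phi(x_0,z_0)\le Ch^2[\Phi]/(1-\beta_h)\le Ch[\Phi]$.
\end{proof}

\subsection{From certificates to strategies}

\begin{lem}\label{lem:suff}
Let $\rho\le1/C$ and $\Delta\le\rho^{30}$. There is a certificate $\Phi$ of width $\rho$, with $[\Phi]\le C\rho^{-2}$, that has the following property. If $z_0=(p_0,u_0,v_0)\in Z_\rho(x_0)$ and $\Phi(x_0,z_0)\le\rho^2$, then some profile $\pi$ of $\G_\Delta$ satisfies, for all $k$,
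\[
|V_\Delta^k(\pi)-v_0^k|\le C\rho,\qquad B_\Delta^k(\pi)\le\langle p_0^k,u_0^k\rangle+C\rho .
\]
\end{lem}

\begin{proof}
Write $\beta=\beta_\Delta$ and $c=\rho^{28}$. Steps 1--4 construct $\Phi$, and Steps 5--7 construct $\pi$.

\medskip\noindent Step 1 --- An auxiliary control problem.

A \emph{plan} is a finite rooted tree whose nodes have labels $(x,z)$ with $z\in Z_{4\rho}(x)$. Each node other than a leaf is of one of three kinds.
\begin{itemize}
\item A \emph{signaling} node specifies a round $\xi$. It has a child $(x,z+\xi(a))$ for each profile $a$ of positive probability.
\item A \emph{discarding} node has one child, obtained by lowering entries of $u$.
\item A \emph{trading} node specifies quotes $a$. It has a child $(x',z_{x'})$ for each possible next price $x'$. With $r^k=r^k(x,\cdot,a)$, the three quantities
\begin{equation}\label{eq:trade}
\begin{gathered}
E'|p_{x'}^k-p^kP_\Delta^k|,\qquad
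|u^k-(1-\beta)r^k-\beta P_\Delta^kE'u_{x'}^k|,\\
|v^k-(1-\beta)\langle p^k,r^k\rangle-\beta E'v_{x'}^k|
\end{gathered}
\end{equation}
must be at most $K\rho\Delta$ for every $k$.
\end{itemize}
To choose $K$, take $z$, $a$ and targets as in (C3), and put $z_x=z+\Delta b$. By \eqref{eq:drift}, the quantities \eqref{eq:trade} are $O(\Delta^2)$. Translating $z$ and all its children by a vector of norm at most $\rho$ adds $O(\rho\Delta)$. We fix $K\le C$ so that all these translates are trading nodes.

A plan defines a random path from the root to a leaf. Let $t$ be the number of trading nodes that precede a node, and let $\omega=\beta^t$ at the leaf. The \emph{cost} of the plan is
\[
E\Big[\omega+c\sum_{\text{signaling nodes on the path}}\beta^t\Big].
\]
A cheap plan lasts long and signals seldom. Let $g(x,z)\in[0,1]$ be the infimum of the cost over plans with root $(x,z)$, and set $g=1$ outside $Z_{4\rho}(x)$. For each of the countably many shapes of tree, the plans of cost below a given level form a $\sigma$-compact set. Hence $g$ is Borel.

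\medskip\noindent Step 2 --- Smoothing.

Let $\varphi(x,\cdot)$ be the convolution of $g(x,\cdot)$ with a standard mollifier of radius $\rho$. Then $|\nabla^j\varphi|\le C\rho^{-j}$ for $0\le j\le4$. Attaching nearly optimal plans to the children of a node gives a Bellman inequality for $g$. We average this inequality over translates of the node. Signaling nodes give
\begin{equation}\label{eq:cost}
\varphi(x,z)\le c+E\varphi(x,z+\xi)\qquad\text{for every round with }z,\,z+\xi\in Z_{3\rho}(x).
\end{equation}
Discarding nodes show that $\varphi$ satisfies (C2). The trading nodes of Step 1 give $\varphi(x,z)\le\beta E'\varphi(x',z_{x'})$. By Taylor's formula, $\varphi$ satisfies (C3) up to an error $C\Delta\rho^{-2}\le C\rho^2$.

Fix $x$ and omit it from the notation. Define the spaces of increments
\[
W_0=\{w:w_p=0\},\qquad W_k=\{w:w_u^k=0,\ w_p^l=0\text{ for all }l\ne k\},\quad1\le k\le N.
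\]
For $w$ in any of these spaces, there is a round equal to $\pm w$ with equal probabilities. For $W_k$ with $k\ge1$, the sign is drawn by $\mathrm{MM}_k$. For $W_0$, it is the product of fair signs drawn by $\mathrm{MM}_1$ and $\mathrm{MM}_2$, a jointly controlled lottery in the sense of \citet{AM}. Apply \eqref{eq:cost} with $z\in Z_{2\rho}$ and $|w|=\rho^3$. Taylor's formula gives
\[
\nabla^2\varphi(z)(w,w)\ge-2c-C\rho^{-4}|w|^4\ge-C\rho^2|w|^2 .
\]
For a suitable $C_1\le C$, the function $\psi(z)=\varphi(z)+C_1\rho^2|z|^2$ is therefore convex on the intersection of $Z_{2\rho}$ with any translate of any one of $W_0,\dots,W_N$.

\medskip\noindent Step 3 --- The fixed cost of a round can be replaced by a multiple of its variance.

Let $\xi$ be a round with $z,z+\xi\in Z_\rho$, and put $s^2=E|\xi|^2$. We claim that
\begin{equation}\label{eq:var}
\varphi(z)\le E\varphi(z+\xi)+C\rho^2s^2 .
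\end{equation}
If $s\ge\rho^{13}$, this follows from \eqref{eq:cost}. Suppose that $s<\rho^{13}$, and let
\[
F(w)=\psi(z+w)-\psi(z)-\langle\nabla\psi(z),w\rangle .
\]
It suffices to show that $EF(\xi)\ge-C\rho^2s^2$. By Step 2, $F(w)\ge0$ whenever $z+w\in Z_{2\rho}$ and $w$ lies in one of $W_0,\dots,W_N$. For $|w|\le C$ we have $|F|+|\nabla F|\le C/\rho$.

We use the first-order Hoeffding decomposition
\[
\xi=\xi_0+\xi_1+\dots+\xi_N,\qquad\xi_k:=E[\xi|a^k]\quad(k\ge1).
\]
By \eqref{eq:round}, $\xi_j\in W_j$ for every $j\ge0$. We also have $E[\xi_j|a^k]=0$ for $j\ne k$, and $\sum_jE|\xi_j|^2=s^2$. By convexity of $Z_\rho$, $z+\xi_k\in Z_\rho$ for $k\ge1$. The events $\Omega_k=\{|\xi_k|>\rho^5\}$, $k\ge1$, are independent and have probability at most $s^2\rho^{-10}$. Let $\Omega_0$ be the event that none of them occurs. Their pairwise intersections contribute at most $C\rho^{-1}s^4\rho^{-20}\le C\rho^2s^2$, so
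\begin{equation}\label{eq:split}
EF(\xi)\ge\sum_{k=0}^NE[F(\xi);\Omega_k]-C\rho^2s^2 .
\end{equation}

First let $k\ge1$. Obtain $\xi'$ from $\xi$ by setting $\xi_p^l=0$ for all $l\ne k$. Then $z+\xi'\in Z_\rho$, because $Z_\rho$ is a product set. Given $a^k$, the vector $\xi'$ lies in $\xi_k+W_0$ and has mean $\xi_k$. Jensen's inequality gives $E[F(\xi')|a^k]\ge F(\xi_k)\ge0$. Moreover, $\xi-\xi'$ is independent of $a^k$, and $E|\xi-\xi'|\le s$. Therefore
\[
E[F(\xi);\Omega_k]\ge-C\rho^{-1}s\,P(\Omega_k)\ge-C\rho^{-11}s^3\ge-C\rho^2s^2 .
\]

Next consider $\Omega_0$, and put $A=\nabla^2F(0)$. Since $F(0)=0$,
\[
F(w+w')=F(w)+F(w')+A(w,w')+O\big(\rho^{-3}|w||w'|(|w|+|w'|)\big).
\]
Apply this with $w=\xi_0+\dots+\xi_{k-1}$ and $w'=\xi_k$, for $k=1,\dots,N$. On $\Omega_0$ we obtain
\[
F(\xi)\ge\sum_{j=0}^NF(\xi_j)+\sum_{0\le j<k\le N}A(\xi_j,\xi_k)-C\rho^2\sum_{j=0}^N|\xi_j|^2 .
\]
On this event $z+\xi_0$ is within $N\rho^5\le\rho$ of $z+\xi$, so every $F(\xi_j)$ is nonnegative. For $j<k$ we have $E[A(\xi_j,\xi_k);\Omega_k^c]=0$. The set $\Omega_k^c\setminus\Omega_0$ is contained in $\Omega'=\bigcup_{l\ge1,\,l\ne k}\Omega_l$, which is independent of $\xi_k$. By the Cauchy--Schwarz inequality,
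\[
\big|E[A(\xi_j,\xi_k);\Omega_0]\big|\le C\rho^{-2}s^2P(\Omega')^{1/2}\le C\rho^{-7}s^3\le C\rho^2s^2 .
\]
Thus every term in \eqref{eq:split} is at least $-C\rho^2s^2$, and \eqref{eq:var} follows.

\medskip\noindent Step 4 --- The certificate.

The function $f(z)=|p|^2+|u-4\cdot\one|^2+|v|^2$ is nonincreasing in $u$ on $Z_\rho(x)$. It satisfies $Ef(z+\xi)=f(z)+E|\xi|^2$ for every round. Put
\[
\Phi=\varphi+C_2\rho^2f-C_3\rho^2 .
\]
By \eqref{eq:var}, (C1) holds for a large enough $C_2$. Property (C2) is preserved. The sum of the first two terms satisfies (C3) up to an error $C\rho^2$, so (C3) holds for a large enough $C_3$. Finally, $[\Phi]\le C\rho^{-2}$.

\medskip\noindent Step 5 --- A short plan and a rule for assigning blame.

Suppose that $\Phi(x_0,z_0)\le\rho^2$. Then $\varphi(x_0,z_0)\le C\rho^2$, so some plan with root within $\rho$ of $z_0$ has cost at most $C\rho^2$. Let $R=\lceil1/c\rceil$. On each path, turn the $(R+1)$th signaling node, if there is one, into a leaf. At such a leaf, $\beta^t$ is at most the signaling cost already incurred on the path. The new plan therefore has at most $R$ signaling nodes on each path, and $E\omega\le C\rho^2$.

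A \emph{deviation} of $\mathrm{MM}_k$ changes the laws of her actions at the signaling nodes, within their supports. We claim that there is a map $J$ from leaves to players such that, for every $k$ and every deviation of $\mathrm{MM}_k$,
\begin{equation}\label{eq:blame}
E_{\mathrm{dev}}[\omega;J\ne k]\le C\rho .
\end{equation}
We follow \citet{Alon}. Fix one deviation for each player, and let $L_k$ be the likelihood ratio of the leaf under the $k$th deviation. For $l\ne k$, the product $L_kL_l$ is the likelihood ratio when both players deviate, so $E[L_kL_l]=1$. If we blame a player with the largest ratio, then
\[
E[\omega L_k;J\ne k]\le\sum_{l\ne k}E\big[\omega\sqrt{L_kL_l}\big]\le N\sqrt{E\omega^2}\le C\rho .
\]
Now consider the finite zero-sum game in which one side chooses a player and a pure deviation, and the other chooses $J$. By Kuhn's theorem, a mixture of deviations of one player is again a deviation. The minimax theorem then gives a randomized $J$ that satisfies \eqref{eq:blame}. At each leaf, replace it with the player who is most likely to be blamed. This at most doubles the bound.

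\medskip\noindent Step 6 --- The strategies.

The players follow the plan. Each signaling or trading node takes one period, and discarding takes none. We analyze the play as if signaling periods had no rewards, no discounting and no jumps. There are at most $R$ such periods. Under any strategy of any one player, this simplification changes the payoffs by at most $CR\Delta\le C\rho$, however play is defined after a jump in such a period.

The beliefs in the plan may have entries as low as $-4\rho$. Let $\hat p^k$ be the mixture of $p^k$ with the uniform law that gives the latter weight $8\rho|\mathcal S_Y^k|$. It is a positive probability vector within $C\rho$ of $p^k$. Each $\mathrm{MM}_k$ privately keeps a \emph{nominal inventory} $\hat Y^k$ whose law given the public history is $\hat p^k$. At the root she draws it by a maximal coupling with $Y_0^k$. She then acts as follows.
\begin{itemize}
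\item At a signaling node, let $\mu^k$ be the law of her action in the round. She plays $a^k$ with probability $\mu^k(a^k)\hat p^k_{a^k}(\hat Y^k)/\hat p^k(\hat Y^k)$, where $\hat p_{a^k}^k$ is the value of $\hat p^k$ after $a^k$. By \eqref{eq:round}, these probabilities sum to one, her action has law $\mu^k$, and the posterior is $\hat p_{a^k}^k$. An action outside the support is read as a fixed action in the support.
\item At a trading node she plays the prescribed quote. She moves $\hat Y^k$ according to $P_\Delta^k$, by copying $Y^k$ if the two have always agreed and by private simulation otherwise. After seeing $x'$, she redraws $\hat Y^k$ by a maximal coupling of $\hat p^kP_\Delta^k$ with $\hat p_{x'}^k$.
\end{itemize}
If $\mathrm{MM}_k$ alone plays a wrong quote at a trading node $(x,z)$, her rivals switch to strategies that hold her to $u^k+C\rho$ from the price $x$. These exist by Lemma \ref{lem:punish}, since $u^k$ is within $4\rho$ of $U_0^k(x)$. At a leaf, $\mathrm{MM}_J$ is treated in the same way. All remaining behavior is arbitrary.

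By the factorization in Section \ref{app:general}, the following holds when one player departs from these rules. At each signaling node, the actions of the others are still independent with the laws $\mu^l$, given everything she has observed. Her own behavior at these nodes induces a deviation in the sense of Step 5. Wrong quotes only reduce the probabilities of reaching the leaves.

\medskip\noindent Step 7 --- Payoffs and incentives.

Suppose first that everyone complies. By the first bound in \eqref{eq:trade}, $\hat Y^k$ has separated from $Y^k$ by the $t$th trading node with probability at most $C\rho(1+t\Delta)$. Replacing $r^k(x,Y^k,a)$ with $\langle p^k,r^k(x,\cdot,a)\rangle$ therefore changes the expected discounted reward by $O(\rho)$. Rounds preserve the mean of $v^k$. We sum the third bound in \eqref{eq:trade} along the path and use $\Delta\sum_t\beta^t\le C$. This gives
\[
V_\Delta^k(\pi)=v_0^k+O(\rho)+O(E\omega)=v_0^k+O(\rho).
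\]

Now let $\mathrm{MM}_k$ use any strategy. Consider her accumulated discounted reward plus $\beta^tu^k(Y^k)$, where $Y^k$ is her true inventory. Its initial mean is $\langle p_0^k,u_0^k\rangle+O(\rho)$. By \eqref{eq:round}, its conditional mean is unchanged at a signaling node, whichever action she takes. It does not increase at a discarding node. At a trading node where she complies, its conditional mean increases by at most $\beta^tK\rho\Delta$.

If she plays a wrong quote, her continuation payoff is at most $u^k(Y^k)+C\rho$, because the reward and the jump probability in that period are $O(\Delta)$. The same bound holds at a leaf with $J=k$. At any other leaf the bound is $u^k(Y^k)+C$. Hence her payoff is at most
\[
\langle p_0^k,u_0^k\rangle+C\rho+CE_{\mathrm{dev}}[\omega;J\ne k],
\]
and \eqref{eq:blame} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

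\begin{proof}
Put $\rho=\delta^{1/30}$. Since payoffs are bounded, we may assume that $\rho$ is small. Let $\Phi$ be the certificate of Lemma \ref{lem:suff} for $\Delta$ and $\rho$. Apply Lemma \ref{lem:nec} to $\pi'$ with $h=\Delta'$. It gives $z_0\in Z_\rho(x_0)$ with $\Phi(x_0,z_0)\le C\delta\rho^{-2}\le\rho^2$. Lemma \ref{lem:suff} now provides $\pi$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:limit}}

\begin{proof}
(i) Theorem \ref{thm:main} gives $|\gap_\Delta-\gap_{\Delta'}|\le C\max(\Delta,\Delta')^{1/30}$. The functions are thus uniformly Cauchy, and we let $\Delta'\to0$.

(iii) Let $w\in\mathcal E_0$. Choose profiles of $\G_h$, $h\to0$, whose payoffs and best-response payoffs both tend to $w$. A subsequence of the positions in Lemma \ref{lem:nec} converges to some $z=(p_0,u,w)\in Z(x_0)$ with $\langle p_0^k,u^k\rangle=w^k$. For each fixed certificate, the same lemma gives $\Phi(x_0,z)\le0$. Conversely, let $z$ satisfy the stated conditions. Lemma \ref{lem:suff} with $\rho=\Delta^{1/30}$ gives $\gap_\Delta(w)\le C\Delta^{1/30}$, so $w\in\mathcal E_0$.

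(ii) The function $\gap_0$ is $1$-Lipschitz and is at least $\|w\|-1$, so $\mathcal E_0$ is compact. Each $\G_\Delta$ has an exact Nash equilibrium, obtained as a limit of equilibria of its finite truncations \citep{FL}. By (i), any limit point of the payoffs of these equilibria lies in $\mathcal E_0$. Property (C1), applied to the lotteries $\pm w$ with $w\in W_0$, shows that every certificate is convex in $(u,v)$ on $Z(x_0)$. Convexity of $\mathcal E_0$ then follows from (iii).

For small $\Delta$, part (i) places every point of $\mathcal E_0$ within $C\Delta^{1/30}$ of $\mathcal E_\Delta^{\varepsilon_\Delta}$. In the other direction, $\gap_0\le\varepsilon_\Delta+C\Delta^{1/30}$ on $\mathcal E_\Delta^{\varepsilon_\Delta}$. By compactness, this set eventually lies in any neighborhood of $\mathcal E_0$.
\end{proof}

\section{Proof of Theorem \ref{thm:alg}}

\begin{proof}
(i) Constants in this part may depend on the game. Take $\Delta=\varepsilon^{30}$ and $n=\lceil\log(1/\varepsilon)/(\gamma\Delta)\rceil$. By Theorem \ref{thm:limit}(i), it suffices to treat $\G_\Delta$ truncated after $n$ periods, with error $O(\varepsilon)$. Let $\mathcal K_j(x,p)$ be the set of pairs $(u,v)$ of best-response vectors and payoffs of the profiles of the $j$-period game with initial price $x$ and priors $p$.

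If $(u,v)\in\mathcal K_j(x,p)$, then $\mathcal K_j(x,\tilde p)$ contains a pair $(u,\tilde v)$ with $\|\tilde v-v\|\le C|\tilde p-p|$. Indeed, each player can use a nominal inventory with initial law $p^k$, maximally coupled with her true one. Her public strategy is then unchanged.

The set $\mathcal K_0(x,p)$ is $\{0\}$. An element of $\mathcal K_{j+1}(x,p)$ is specified by first-period rules $\nu^k(a^k|y)$ and, for each $(a,x')$, an element of $\mathcal K_j(x',p')$, where $p'$ is the Bayes update. After an action of probability zero, any fixed belief may be used, by the previous paragraph. In the notation of Lemma \ref{lem:nec}, the element is
\[
u^k(y)=\max_{a^k}E_{a^{-k}}\tilde u^k(y),\qquad v=E\tilde v .
\]
Every element arises in this way, because a player can resample her past inventories given the present one and the public history. These equations are nonexpansive in the continuation pairs for the maximum norm.

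Run this recursion with $p$, $\nu$ and $(u,v)$ on grids of mesh of order $\zeta=\varepsilon/n$. Rounding $\nu$ changes the action probabilities by $O(\zeta)$, and it changes the posteriors by $O(\zeta)$ on average over the actions. A change of posterior affects only the continuation payoff $v$. Each period thus adds $O(\zeta)$ to the Hausdorff error, and it requires $\zeta^{-O(1)}$ operations by enumeration. We obtain $\mathcal K_n(x_0,p_0)$ within $O(\varepsilon)$. The gap is the infimum over this set of $\max_k\max\{|v^k-w^k|,\langle p_0^k,u^k\rangle-v^k\}$.

(ii) Under any profile, the two games can be coupled so that their plays differ by period $i$ with probability at most $C\varepsilon i\Delta$. Hence $V_\Delta$ and $B_\Delta$ change by at most $C\varepsilon$, uniformly over profiles and over $\Delta$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

\begin{proof}
All rates are zero. $\mathrm{MM}_1$ has a private state $y$, uniform on $\{\pm1\}$, and $\mathrm{MM}_2$ has none. Both action sets are $\{\pm1\}$, and
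\[
r^1=\tfrac12a^1(y-a^2),\qquad r^2=0.
\]
Thus $\mathrm{MM}_1$ buys or sells, at the price $a^2$, a unit that is worth $y$ to her. Put $\beta=\beta_\Delta$ and $\theta=\sqrt{1-\beta}$, and assume that $\theta\le1/2$. Let $m_i$ be the mean of $y$ given the public history at period $i$.

Let $\mathrm{MM}_1$ play $+1$ with probability $(1+\theta(y-m_i))/2$. Given the public history, her action has mean zero and is independent of $a_i^2$. Her expected reward is therefore $\frac\theta2E[1-m_i^2]$ against any strategy. By Bayes' rule, $m_{i+1}=m_i+a_i^1\theta(1-m_i^2)$, so $E[1-m_i^2]\ge(1-\theta^2)^i=\beta^i$. For every profile,
\[
B_\Delta^1\ge\frac\theta2\sum_i(1-\beta)\beta^{2i}\ge\frac\theta4 .
\]
Either $V_\Delta^1$ or $B_\Delta^1-V_\Delta^1$ is at least $\theta/8$. Hence $\gap_\Delta(0)\ge\theta/8$.

Conversely, against a given strategy of $\mathrm{MM}_1$, let $\mathrm{MM}_2$ choose $a_i^2$ with conditional mean $m_i$. The expected reward of $\mathrm{MM}_1$ in period $i$ is then at most $\frac12E|m_{i+1}-m_i|$. Since $\sum_iE|m_{i+1}-m_i|^2\le1$, the Cauchy--Schwarz inequality bounds her payoff by $\theta/2$. The zero-sum game with reward $r^1$ thus has a value in $[\theta/4,\theta/2]$. Its optimal strategies form an exact Nash equilibrium of $\G_\Delta$, because $r^2=0$. Therefore $\gap_\Delta(0)\le\theta/2$, and $\gap_0(0)=0$.
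\end{proof}

\end{document}
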